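\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\xc}{\mathcal X^n}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Zz}{\mathcal Z}
\newcommand{\kk}{\mathcal K}
\newcommand{\ki}{\mathcal K_\infty}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ab}{\underline{\alpha}}
\newcommand{\at}{\overline{\alpha}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normx}[1]{\lVert#1\rVert_{\mathcal X}}
\newcommand{\ios}{\textnormal{\textsc{ios}}}
\newcommand{\olios}{\textnormal{\textsc{ol-ios}}}
\newcommand{\rfc}{\textnormal{\textsc{rfc}}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Output Redefinition Theorem\\
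for Nonlinear Delay Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent{\bf Abstract.}
Gallolu Kankanamalage, Lin, and Wang proved that a robustly forward complete
delay system is input-to-output stable if and only if it is output Lagrange
input-to-output stable under a continuous redefinition of the output. They also
showed that, for a locally Lipschitz output map, the redefinition can be taken
locally Lipschitz off its zero set. We give a short, self-contained proof of
the full theorem. The redefinition is still the supremum introduced by Sontag
and Wang, but all of its regularity now follows from one inequality for its
truncations from below. For a locally Lipschitz output map, the same inequality
yields a redefinition that is locally Lipschitz on the whole state space, which
answers a question of those three authors.\par}

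\section{Introduction}

The output of an input-to-output stable (\ios) system is eventually small when
the input is small, but it may have a large overshoot even if it starts at
zero. The stronger property of output Lagrange input-to-output stability
(\olios) bounds the overshoot in terms of the initial output and the input. For
delay-free systems, Sontag and Wang \cite[Theorem 2.1]{SW99} showed that every
\ios\ system becomes \olios\ once its output is replaced by a suitable
dominating one, a fact that underlies the converse Lyapunov theory in
\cite{SW00}. Gallolu Kankanamalage, Lin, and Wang \cite[Theorem 1]{GLW} carried
this equivalence over to robustly forward complete delay systems. For more on
output stability in infinite dimensions, see \cite{BDM} and \cite{CKPW}.

In both \cite{SW99} and \cite{GLW}, the construction starts from a supremum
$\bar h$ over all future times and all inputs, and most of the effort goes into
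the regularity of $\bar h$. The supremum at a state $\xi$ is restricted to a
finite time horizon that depends on the value $\bar h(\xi)$. To control this
horizon, one first has to prove that $\bar h$ is lower semicontinuous. No such
horizon is available where $\bar h$ vanishes, so continuity at those points
takes a separate argument by contradiction. In the delay case, continuity and
the Lipschitz property off the zero set are each proved on compact sets of
initial states, and then transferred to neighborhoods (see Lemmas 1.1 and
7.3--7.7 of \cite{GLW}).

The main purpose of this work is to give a proof that needs none of these
steps. We study $\max\{\bar h,\ve\}$ for a fixed $\ve>0$. For this function one
horizon serves a whole ball of initial states, whatever values $\bar h$ takes
there. The result is a single inequality, \eqref{e-key} below, which gives both
continuity everywhere and the local Lipschitz property off the zero set. We
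also establish the required dependence on initial states directly on
neighborhoods, using only the compactness of the set reached from one initial
state. Apart from existence and uniqueness of solutions, the only theorems
quoted are the Arzel\`a--Ascoli theorem and Gr\"onwall's inequality.

Our second purpose is to address a question raised in \cite[Section 8]{GLW}: can
the redefinition be made locally Lipschitz on the whole state space? Inequality
\eqref{e-key} leads to a positive answer whenever the original output map is
locally Lipschitz. This addition is not used in the short proof.

Several ingredients come from earlier work. The supremum defining $\bar h$, the
concatenation argument for its stability estimates, and the idea of flattening
it by a $\ki$-function are from \cite{SW99}. Lemma \ref{l-dep} is a local
version of \cite[Lemma 2.3 and Corollary 2.4]{GLW}, proved with the same
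classical tools. Cutting off small values, and summing the cut-off functions
with small weights, are devices of converse Lyapunov theory found in Yoshizawa's
book \cite{Yoshizawa}; see \cite[Section 5]{MW} and \cite[Theorem III.9]{BM} for
their use in infinite dimensions.

Section \ref{s-prelim} describes the class of systems. Section \ref{s-main}
recalls the stability notions and states the two theorems, which are proved in
Section \ref{s-proofs}. Section \ref{s-concl} contains closing remarks, and the
two preliminary lemmas are proved in the Appendix. The complete proof of the
theorem of \cite{GLW} consists of Section \ref{s-pf1} and the Appendix.

\medskip
{\it Notations.} The Euclidean norm is written $\abs{\cdot}$. For a fixed delay
$\theta>0$, let $\xc=C([-\theta,0],\R^n)$, with the maximum norm
$\normx{\cdot}$. The segment of a function $x$ at time $t$ is $x_t(s)=x(t+s)$,
$-\theta\le s\le0$. The set of measurable, essentially bounded functions
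$u:\R_{\ge0}\to\R^m$ is denoted by $\Mm$, and $\norm u$ is the essential
supremum of $\abs{u}$. The zero set of a map $q:\xc\to\R$ is denoted by $\Zz_q$.

The class $\Nn$ consists of the continuous nondecreasing functions
$\R_{\ge0}\to\R_{\ge0}$ that vanish at $0$. Its strictly increasing members form
the class $\kk$, and the unbounded members of $\kk$ form $\ki$. We write
$\beta\in\kl$ if $\beta(\cdot,t)\in\kk$ for every $t\ge0$ and $\beta(s,\cdot)$
decreases to $0$ for every $s\ge0$.

For a nonempty subset $K$ of a normed space, $K^\delta$ is the open set of
points at distance less than $\delta$ from $K$. We will use the following
standard fact.

\begin{lemma}\label{l-near}
Let $F$ be a continuous map between normed spaces, and let $K$ be a nonempty
compact subset of its domain.
\begin{enumerate}
\item[(a)] $\sup\{\norm{F(p)-F(q)}:\ q\in K,\ \norm{p-q}\le s\}\to0$ as $s\to0$.
\item[(b)] If $F$ is locally Lipschitz, then it is Lipschitz on $K^\delta$ for
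some $\delta>0$.
\end{enumerate}
\end{lemma}

\section{Preliminaries}\label{s-prelim}

We work in the setting of \cite{GLW}, with the system
\begin{equation}\label{e-sys}
\dot x(t)=f(x_t,u(t)),\qquad y(t)=h(x_t).
\end{equation}
Here $f:\xc\times\R^m\to\R^n$ is locally Lipschitz and bounded on bounded sets,
while $h:\xc\to\R^p$ is continuous and $\abs{h(\xi)}\le\pi(\normx\xi)$ for some
$\pi\in\Nn$. Each initial state $\xi\in\xc$ and input $u\in\Mm$ determine a
unique maximal solution $x(\cdot,\xi,u)$, see \cite[Section 2.6]{HVL}. Its
segments are denoted by $x_t^{\xi,u}$, and $y(t,\xi,u)=h(x_t^{\xi,u})$. The
system is {\it forward complete} if all these solutions exist for all $t\ge0$.
Admitting locally essentially bounded inputs, as in \cite{GLW}, changes none of
the notions below, since the solution up to time $t$ is unaffected when $u$ is
replaced by $0$ after time $t$.

\begin{definition}
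System \eqref{e-sys} is {\it robustly forward complete} (\rfc) if it is forward
complete and the set
$\{x_t^{\xi,u}:\ 0\le t\le T,\ \normx\xi\le R,\ \norm u\le R\}$
is bounded for all $T,R>0$.
\end{definition}

For a forward complete system and $T,b>0$, put
\[
D_{T,b}(\xi,\eta)=\sup\bigl\{\abs{y(t,\xi,u)-y(t,\eta,u)}:\
0\le t\le T,\ \norm u\le b\bigr\}.
\]

\begin{lemma}\label{l-dep}
Let system \eqref{e-sys} be \rfc, and let $\xi_0\in\xc$ and $T,b>0$.
\begin{enumerate}
\item[(a)] There are a ball $N$ centered at $\xi_0$ and a constant $c$ such that
\begin{equation}\label{e-dep}
\normx{x_t^{\xi,u}-x_t^{\eta,u}}\le c\,\normx{\xi-\eta}
\end{equation}
whenever $\xi,\eta\in N$, $0\le t\le T$, and $\norm u\le b$.
\item[(b)] $D_{T,b}(\xi,\xi_0)\to0$ as $\xi\to\xi_0$.
\item[(c)] If $h$ is locally Lipschitz, then $N$ and $c$ can be chosen so that
also $D_{T,b}(\xi,\eta)\le c\,\normx{\xi-\eta}$ for all $\xi,\eta\in N$.
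\end{enumerate}
\end{lemma}

Lemmas \ref{l-near} and \ref{l-dep} are proved in the Appendix.

\section{IOS and OL-IOS}\label{s-main}

\begin{definition}[\cite{SW99}, \cite{GLW}]
A forward complete system \eqref{e-sys} is \ios\ if, for some $\beta\in\kl$ and
$\gamma\in\Nn$,
\begin{equation}\label{e-ios}
\abs{y(t,\xi,u)}\le\beta(\normx\xi,t)+\gamma(\norm u).
\end{equation}
It is \olios\ if it is \ios\ and, for some $\sigma\in\Nn$,
\begin{equation}\label{e-ol}
\abs{y(t,\xi,u)}\le\max\{\sigma(\abs{h(\xi)}),\ \sigma(\norm u)\}.
\end{equation}
Both estimates are required for all $t\ge0$, $\xi\in\xc$, and $u\in\Mm$.
\end{definition}

\begin{definition}[\cite{GLW}]
An {\it output redefinition} of $h$ is a continuous map
$\bar h:\xc\to\R_{\ge0}$ such that, for some $\ab,\at\in\ki$,
\begin{equation}\label{e-redef}
\ab(\abs{h(\xi)})\le\bar h(\xi)\le\at(\normx\xi),\qquad\forall\,\xi\in\xc.
\end{equation}
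The system is \olios\ {\it under} $\bar h$ if it is \olios\ when $h$ is replaced
by $\bar h$.
\end{definition}

The following is Theorem 1 of \cite{GLW}. Its new proof is in Section
\ref{s-pf1}.

\begin{theorem}\label{t-main}
Let system \eqref{e-sys} be \rfc. Then these two conditions are equivalent:
\begin{enumerate}
\item[(a)] the system is \ios;
\item[(b)] the system is \olios\ under some output redefinition $\bar h$.
\end{enumerate}
When they hold and $h$ is locally Lipschitz, one can take $\bar h$ to be locally
Lipschitz on $\xc\setminus\Zz_{\bar h}$.
\end{theorem}

The next result, proved in Section \ref{s-pf2}, removes the exceptional set.

\begin{theorem}\label{t-lip}
Let system \eqref{e-sys} be \rfc\ and \ios, and let $h$ be locally Lipschitz.
Then the system is \olios\ under an output redefinition that is locally
Lipschitz on all of $\xc$. If both $f$ and $h$ are Lipschitz on bounded sets,
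then so is this redefinition.
\end{theorem}

\section{Proofs}\label{s-proofs}

\subsection{Proof of Theorem \ref{t-main}}\label{s-pf1}

If \eqref{e-ios} holds for an output redefinition, then by \eqref{e-redef} it
holds for $h$ with the functions $\ab^{-1}(2\beta)$ and $\ab^{-1}(2\gamma)$.
Thus (b) implies (a).

Conversely, assume \eqref{e-ios}. Let $\mu(s)=\gamma(s)+s$, and define
\[
g(t,\xi,u)=\abs{y(t,\xi,u)}-\mu(\norm u),\qquad
\bar h(\xi)=\sup_{t\ge0,\ u\in\Mm}g(t,\xi,u).
\]
In this notation \eqref{e-ios} reads
\begin{equation}\label{e-g}
g(t,\xi,u)\le\beta(\normx\xi,t)-\norm u.
\end{equation}
Since $g(0,\xi,0)=\abs{h(\xi)}$, the bounds \eqref{e-redef} hold with $\ab(s)=s$
and $\at(s)=\beta(s,0)+s$.

\medskip
\noindent{\it Stability.}
Let $t,\tau\ge0$ and $u,v\in\Mm$. Let $w$ equal $u$ on $[0,\tau)$ and
$v(\cdot-\tau)$ on $[\tau,\infty)$. Then
$y(t,x_\tau^{\xi,u},v)=y(t+\tau,\xi,w)$. Moreover,
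$\norm w\le\max\{\norm u,\norm v\}$, so
$\mu(\norm w)\le\mu(\norm u)+\mu(\norm v)$. Hence
\[
g(t,x_\tau^{\xi,u},v)\le g(t+\tau,\xi,w)+\mu(\norm u).
\]
The first term on the right is at most $\bar h(\xi)$ by definition, and at most
$\beta(\normx\xi,\tau)$ by \eqref{e-g}. Taking the supremum over $t$ and $v$, we
get
\begin{equation}\label{e-est}
\bar h(x_\tau^{\xi,u})\le
\min\{\bar h(\xi),\ \beta(\normx\xi,\tau)\}+\mu(\norm u).
\end{equation}
So the output $\bar h$ satisfies \eqref{e-ios} with $\mu$ in place of $\gamma$,
and, as $\mu(s)\ge s$, it satisfies \eqref{e-ol} with $\sigma=2\mu$.

\medskip
\noindent{\it Regularity.}
For $\ve>0$, let $\bar h_\ve=\max\{\bar h,\ve\}$. Given $r>0$, put
$b=\beta(r,0)$ and take any $T>0$ with $\beta(r,T)\le\ve$. We claim that
\begin{equation}\label{e-key}
\abs{\bar h_\ve(\xi)-\bar h_\ve(\eta)}\le D_{T,b}(\xi,\eta)
\qquad\text{whenever }\normx\xi,\normx\eta\le r.
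\end{equation}
Indeed, if $t>T$ or $\norm u>b$, then $g(t,\xi,u)\le\ve$ by \eqref{e-g}.
Otherwise $g(t,\xi,u)\le g(t,\eta,u)+D_{T,b}(\xi,\eta)$. Thus every
$g(t,\xi,u)$, and also $\ve$, is at most $\bar h_\ve(\eta)+D_{T,b}(\xi,\eta)$.
The same is then true of $\bar h_\ve(\xi)$, and \eqref{e-key} follows by
symmetry.

Since $r$ is arbitrary, \eqref{e-key} and Lemma \ref{l-dep}(b) show that each
$\bar h_\ve$ is continuous on $\xc$. As $0\le\bar h_\ve-\bar h\le\ve$, the map
$\bar h$ is a uniform limit of continuous maps, hence continuous. This proves
(b).

If $h$ is locally Lipschitz, then so is each $\bar h_\ve$, by \eqref{e-key} and
Lemma \ref{l-dep}(c). Now $\bar h=\bar h_\ve$ on the open set $\{\bar h>\ve\}$,
and these sets cover $\xc\setminus\Zz_{\bar h}$. Therefore $\bar h$ is locally
Lipschitz there. \qed

\begin{remark}
The \rfc\ property entered only through Lemma \ref{l-dep}, whose proof applies
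it to one initial state at a time. Theorem \ref{t-main} therefore holds for any
forward complete system \eqref{e-sys} such that
$\{x_t^{\xi_0,u}:0\le t\le T,\ \norm u\le b\}$ is bounded for each $\xi_0\in\xc$
and $T,b>0$. This includes all forward complete systems \eqref{e-sys} without
inputs, which need not be \rfc\ \cite{MH}.
\end{remark}

\subsection{Proof of Theorem \ref{t-lip}}\label{s-pf2}

We keep the notation of Section \ref{s-pf1} and form a weighted sum of the maps
$\bar h_{1/k}$. One sequence of weights will work near every point, because
after one delay interval the solutions from a bounded set lie in a compact set.

For each integer $k\ge1$, put $b_k=\beta(k,0)$, choose $T_k>0$ with
$\beta(k,T_k)\le1/k$, and let $S_k$ be the closure of
\[
\{x_\theta^{\xi,u}:\ \normx\xi\le k,\ \norm u\le b_k\}.
\]
By \rfc\ and the boundedness of $f$ on bounded sets, the solutions involved have
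a common bound and a common Lipschitz constant on $[0,\theta]$. So $S_k$ is
compact by the Arzel\`a--Ascoli theorem. Lemma \ref{l-dep}(c) says that
$\zeta\mapsto y(\cdot,\zeta,\cdot)$ is locally Lipschitz as a map into the space
of bounded functions on $[0,T_k]\times\{u:\norm u\le b_k\}$ with the supremum
norm. By Lemma \ref{l-near}(b), there is $L_k\ge1$ such that
\begin{equation}\label{e-Lk}
D_{T_k,b_k}(\zeta,\zeta')\le L_k\normx{\zeta-\zeta'},\qquad
\forall\,\zeta,\zeta'\in S_k.
\end{equation}
Define
\[
\alpha(s)=\sum_{k\ge1}\frac{\max\{s-1/k,\,0\}}{2^kL_k},\qquad
\tilde h=\alpha\circ\bar h=\sum_{k\ge1}\frac{\bar h_{1/k}-1/k}{2^kL_k}.
\]
The function $\alpha$ is Lipschitz, strictly increasing, unbounded, and zero at
zero. Hence $\alpha\in\ki$, and $\tilde h$ is an output redefinition. By
\eqref{e-est}, the output $\tilde h$ satisfies \eqref{e-ios} with the functions
$\alpha(2\beta)$ and $\alpha(2\mu)$, and \eqref{e-ol} with
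$\sigma(s)=\max\{\alpha(2\alpha^{-1}(s)),\alpha(2\mu(s))\}$.

Fix $\xi_0\in\xc$ and an integer $r>\normx{\xi_0}$. Lemma \ref{l-dep}, applied
with $T=\theta$ and $b=b_r$, gives a neighborhood
$N\subseteq\{\normx\xi\le r\}$ of $\xi_0$ and a constant $c$ such that
\begin{equation}\label{e-first}
D_{\theta,b_r}(\xi,\eta)\le c\,\normx{\xi-\eta},\qquad
\normx{x_\theta^{\xi,u}-x_\theta^{\eta,u}}\le c\,\normx{\xi-\eta}
\end{equation}
for $\xi,\eta\in N$ and $\norm u\le b_r$. Let $k\ge r$. For such $\xi$ and $u$
we have $x_\theta^{\xi,u}\in S_k$, and
$y(t,\xi,u)=y(t-\theta,x_\theta^{\xi,u},u(\theta+\cdot))$ when $t\ge\theta$.
Use the first inequality in \eqref{e-first} for $t\le\theta$, and the second
together with \eqref{e-Lk} for $t>\theta$. This gives
\[
D_{T_k,b_r}(\xi,\eta)\le cL_k\normx{\xi-\eta},\qquad\forall\,\xi,\eta\in N.
\]
Since $\beta(r,T_k)\le1/k$, inequality \eqref{e-key} shows that $\bar h_{1/k}$
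has Lipschitz constant $cL_k$ on $N$ for every $k\ge r$. For $k<r$, the map
$\bar h_{1/k}=\max\{\bar h_{1/r},1/k\}$ has Lipschitz constant $cL_r$ on $N$.
Thus $cL_r$ is a Lipschitz constant on $N$ for every $\bar h_{1/k}/L_k$, and
hence for $\tilde h$.

Finally, let $f$ and $h$ be Lipschitz on bounded sets. By \rfc, the segments
$x_t^{\xi,u}$ with $0\le t\le\theta$, $\normx\xi\le r$, and $\norm u\le b_r$ lie
in a bounded set. For these solutions, the integral inequality \eqref{e-gron} of
the Appendix therefore holds on $[0,\theta]$ with a single constant $\ell$.
Gr\"onwall's inequality and the Lipschitz property of $h$ on that bounded set
then give \eqref{e-first} with $N=\{\normx\xi\le r\}$. By the preceding
paragraph, $\tilde h$ is Lipschitz on this ball, for every $r$. \qed

\section{Conclusion}\label{s-concl}

Truncating the supremum of Sontag and Wang from below reduces its regularity to
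that of the output on a fixed time interval under bounded inputs. This proves
the output redefinition theorem of \cite{GLW} with no semicontinuity argument
and no separate treatment of the zero set.

Theorem \ref{t-lip} answers the first question in \cite[Section 8]{GLW} under
the hypothesis used in the Lipschitz assertion of Theorem \ref{t-main}, namely
that $h$ is locally Lipschitz. The second question there asks for a redefinition
that is Lipschitz on bounded sets when $f$ is. Theorem \ref{t-lip} provides one
if $h$ is Lipschitz on bounded sets as well, which covers every locally
Lipschitz delay-free output map. We have not settled the second question for a
general locally Lipschitz $h$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l-near}}

A sequence whose distance to $K$ tends to zero has a convergent subsequence. If
(a) failed, there would be $q_k\in K$ and $p_k$ with $p_k-q_k\to0$ and
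$\norm{F(p_k)-F(q_k)}$ bounded away from zero. Along a subsequence, $p_k$ and
$q_k$ would have a common limit, contrary to the continuity of $F$.

If (b) failed, there would be $p_k,q_k\in K^{1/k}$ with
$\norm{F(p_k)-F(q_k)}>k\norm{p_k-q_k}$. Along a subsequence, $p_k\to p$ and
$q_k\to q$. The left side is then bounded, so $p=q$, and $F$ is not Lipschitz on
any neighborhood of $p$. \qed

\subsection{Proof of Lemma \ref{l-dep}}

Throughout, $0\le t\le T$ and $\norm u\le b$. By \rfc, the segments
$x_t^{\xi_0,u}$ form a bounded set. Since $f$ is bounded on bounded sets, the
solutions $x(\cdot,\xi_0,u)$ have a common Lipschitz constant on $[0,T]$. On
$[-\theta,0]$ they all equal $\xi_0$. The segments are therefore equicontinuous,
and their closure $K$ is compact by the Arzel\`a--Ascoli theorem.

Let $B$ be the closed ball of radius $b$ about $0$ in $\R^m$. Lemma
\ref{l-near}(b), applied to $K\times B$, gives $\delta>0$ and a Lipschitz
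constant $\ell$ for $f$ on $K^\delta\times B$. If $h$ is locally Lipschitz, we
decrease $\delta$ so that $h$ is Lipschitz on $K^\delta$. Put $c=e^{\ell T}$,
and let $N$ be the open ball of radius $\delta/c$ about $\xi_0$.

Suppose that $x_s^{\xi,u}$ and $x_s^{\eta,u}$ lie in $K^\delta$ for $0\le s<t$.
By the integral form of \eqref{e-sys}, the continuous function
$d(s)=\normx{x_s^{\xi,u}-x_s^{\eta,u}}$ satisfies
\begin{equation}\label{e-gron}
d(s)\le\normx{\xi-\eta}+\ell\int_0^s d(\tau)\,d\tau,\qquad 0\le s\le t,
\end{equation}
and Gr\"onwall's inequality gives \eqref{e-dep} at time $t$. Now a solution
starting from $\xi\in N$ cannot leave $K^\delta$ during $[0,T]$: at the first
exit time, \eqref{e-dep} with $\eta=\xi_0$ would place its segment at distance
less than $\delta$ from $K$. Hence \eqref{e-dep} holds for all $\xi,\eta\in N$,
which is (a).

Since $x_t^{\xi_0,u}\in K$, part (b) follows from \eqref{e-dep} and Lemma
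\ref{l-near}(a) applied to $h$. Part (c) follows, with a larger $c$, from
\eqref{e-dep} and the Lipschitz property of $h$ on $K^\delta$. \qed

\end{document}
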